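# Closing the Return Gap with log log H Bits: Discrete Multi-Agent Communication over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative agents with partial observability are often limited to short discrete messages. Known general bounds on the resulting return gap multiply a per-step compression error by the horizon $H$, so they certify near-optimality only for vocabularies of size polynomial in $H$. We prove that, for a fixed number of hidden states, a vocabulary polylogarithmic in $H$ suffices in every Dec-POMDP with conditionally independent observations. The benchmark is the optimal centralized policy with unlimited memory. No mixing, observability or filter stability is assumed, and the numbers of observations and actions are arbitrary. The messages are cluster labels of the current observation, and the same clusters work for all rewards and dynamics. We also show that with $S$ states, any protocol may need $\Omega((\log H)^{S-4})$ labels. The worst-case message length is therefore $\Theta(\log\log H)$ bits for every fixed $S\ge5$.

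## 1 Introduction

Discrete communication in multi-agent reinforcement learning rests on the hope that a few bits can replace a rich observation. Chen, Lan and Joe-Wong [1] made this quantitative by viewing messages as cluster labels. They bound the gap to a fully informed policy by $O(\sqrt\epsilon\,nQ_{\max})$, where $n$ is the number of agents and $\epsilon$ is an average cosine distance between action-value vectors. In their experiments, very short messages are nearly optimal.

This leaves open how many labels a given return gap requires. Action-values grow with the horizon $H=1/(1-\gamma)$. A bound of this form therefore needs clusters whose size shrinks polynomially in $H$, which in general costs $\Omega(\log H)$ bits. There is reason to fear that such precision is needed: an event of probability $1/H$ can decide the task, and so can evidence that takes $H$ steps to accumulate.

We show that exponentially shorter messages suffice. The reason is that an optimal policy cannot be sensitive to mild errors of perception at many different times. If it were, replaying parts of its own behavior and accepting only favorable outcomes would give a better policy.

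The main contributions are as follows.

- In every finite POMDP, the losses caused by mild misperceptions sum to a polylogarithm of the horizon (Lemma 1).
- We construct task-independent message functions with return gap $\varepsilon$ and $(S-1)\log_2(n/\varepsilon)+O_S(\log\log(nH/\varepsilon))$ bits (Theorem 4). The guarantee extends to average return (Corollary 5).
- We prove that $(S-4)\log_2\log H-O_S(1)$ bits are necessary, even for randomized, history-dependent protocols designed for the task (Theorem 7).

## 2 Related Work

Besides [1], value-based compression under a bit budget is studied in [2]. Error bounds for quantized observations [3] and approximate information states [4] multiply a one-step error by a power of the horizon. Chauhan and Bera [5] report that a compression error $\epsilon$ costs $\Theta(\epsilon H^2)$ in unnormalized return in the worst case, and $\Theta(\epsilon H)$ under filter stability. Our messages avoid this accumulation without a stability assumption. Optimal quantization for a single use of a channel is studied in [6].

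Relative perturbation bounds for Markov chains [7] are horizon-free, but they grow with the size of the chain, which here would include the controller's memory. Coin theorems [8, 9] give polylogarithmic sensitivity for computations with bounded memory. Lemma 1 is an analogue for optimal controllers with unbounded memory.

We use several older ideas. The slow cuts of Appendix A.3 follow the decomposition–separation theorem [10] and the potential argument of [11]. The hierarchy of blocks resembles a factorization forest [12]. The message design uses Blackwell garblings [13] and the outlier removal of Dunagan and Vempala [14].

## 3 Preliminaries and Problem Formulation

**Dec-POMDP:** There are $S$ hidden states, $n$ agents, finite action and observation sets, a time-homogeneous transition kernel $P(s'|s,\boldsymbol a)$, and rewards $R(s,\boldsymbol a)\in[0,1]$. In state $s$, each agent $j$ independently observes $o_j\sim W_j(\cdot|s)$. It broadcasts one of $M$ labels, and then all agents act. For $H\ge3$ and $\gamma=1-1/H$, the return is
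$$J=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_t .$$
Equivalently, after each action the episode stops with probability $1/H$ and pays the current reward. We use this form below.

**Return Gap:** Let $J^*$ be the optimal return of a controller that sees the entire history of joint observations. For message functions $m_j=g_j(o_j)$, let $J^*(g)$ be the optimal return given only the history of messages. It is attained by a deterministic policy, which each agent can execute on its own. The return gap is $J^*-J^*(g)$.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $S$.

## 4 Upper-Bounding the Return Gap

The first two lemmas concern a centralized POMDP with channel $W$ and horizon $H\le N$, in which all initial and transition probabilities are at least $1/N$. A Markov kernel $K$ on observations is *mild* if $WK\le2W$ entrywise.

**Lemma 1 (Misperception Lemma).** *Fix a deterministic optimal policy and a mild $K$. For a history $h$, let $D(h)$ be the conditional loss in payoff when the next observation, and no other, is passed through $K$ without the policy's knowledge. Then*
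$$\sum_h\Pr(h)\,D(h)\le\Lambda_S(N):=C(\log N)^C .$$

The trivial bound is $\sum_h\Pr(h)=H$.

**Proof Sketch.** Appendix A gives the complete proof.

*Step 1: Separating time scales.* We sort histories into $S$ nested levels of blocks. In a level-$r$ block, $r$ directions of the belief are nearly preserved and the others are forgotten.

*Step 2: Replaying the policy.* A segment of the policy can be repeated many times inside a block. Repetition amplifies the effect of a small deviation, while optimality limits what can be gained from the amplified effect.

*Step 3: Charging the parent block.* Long repetitions have a cost of their own. We combine them into a single deviation at the preceding level, losing a polylogarithmic factor per level.

**Lemma 2 (Impact of Blurring).** *Let $K$ be mild with $K^2=K$, and put $W_\tau=(1-\tau)W+\tau WK$. For $\tau\le1/2$, the optimal returns under these channels satisfy*
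$$J^*(W)-J^*(W_\tau)\le2\tau\Lambda_S(N).$$

*Proof.* For $t\le\tau$ we have $W_tK=WK\le2W_t$, so $K$ is mild for $W_t$. The channel $W_{t+x}$ is $W_t$ followed by $K$ with probability $x/(1-t)$, independently at each step. Run an optimal policy for $W_t$ on $W_{t+x}$ and expand in the number of applications of $K$. Lemma 1 gives
$$J^*(W_{t+x})\ge J^*(W_t)-2x\Lambda_S(N)-O(H^2x^2).$$
Sum over a partition of $[0,\tau]$ and let its mesh tend to zero. ∎

Blurred observations can be simulated from few labels.

**Lemma 3 (Message Design).** *For every channel $W$ and $\rho,\tau\in(0,1/2)$, there are:*

- *a channel $W^\circ$ within $\rho$ of $W$;*
- *an idempotent kernel $K$ that is mild for $W^\circ$;*
- *a function $g$ with at most $C\tau^{1-S}\log^{2S}(1/\rho)$ values;*
- *a randomized decoder whose output, given $g(o)$ with $o\sim W$, is within $3S\rho$ of $W^\circ_\tau$.*

*Distances are in total variation, for each state.*

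The proof is in Section 5.

**Theorem 4.** *For $\varepsilon\in(0,1)$ there are deterministic message functions $g_j$ with*
$$M\le C\,(n/\varepsilon)^{S-1}\log^C(nH/\varepsilon)$$
*labels such that $J^*-J^*(g)\le\varepsilon$. The function $g_j$ depends only on $W_j,n,H,\varepsilon$. The bound holds simultaneously for all action sets, rewards, transitions and initial distributions.*

*Proof.* Mix the initial and transition distributions with the uniform distribution, with weight $\varepsilon/(16H)$. Every return changes by at most $\varepsilon/16$, and Lemma 2 applies with $N=16SH/\varepsilon$.

Apply Lemma 3 to each $W_j$ with $\tau=\varepsilon/(8n\Lambda_S(N))$ and $\rho=\varepsilon/(16SnH)$. Replacing each $W_j$ by $W_j^\circ$ costs at most $nH\rho$. By conditional independence, a mild kernel on one coordinate is mild for the joint channel. Blurring the agents one at a time therefore costs at most $2n\tau\Lambda_S(N)=\varepsilon/4$. Simulating the blurred observations from the messages costs at most $3SnH\rho$. After undoing the uniform mixing, the total loss is below $\varepsilon$. ∎

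**Corollary 5 (Average Return).** *Suppose that from every initial distribution, some centralized policy has expected total reward at least $T\bar J-D$ in the first $T$ steps, for all $T$. With the messages of Theorem 4 for $H=\max(3,D/\varepsilon)$, the agents achieve long-run average return at least $\bar J-2\varepsilon$.*

*Proof.* Summation by parts gives $J^*\ge\bar J-D/H$ from every belief. Hence the optimal discounted value $V$ under the messages is at least $\bar J-2\varepsilon$ everywhere. Its optimal policy satisfies $(1-\gamma)\mathbb ER_t=\mathbb EV(b_t)-\gamma\mathbb EV(b_{t+1})$, where $b_t$ is the belief before step $t$. Average over $t$. ∎

**Remark 6.** Conditional independence cannot be dropped. Let a fresh binary state be the inner product modulo two of the long random strings observed by two agents. Then no fixed message length predicts it with a constant advantage [15].

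**An illustrative example.** Suppose the team is rewarded for guessing a fixed hidden bit, which a sensor reports correctly with probability $1/2+H^{-1/2}$. Over $H$ steps the reports give a constant advantage. Yet the two likelihood vectors are only $O(H^{-1/2})$ apart, so clustering them at a fixed resolution can discard everything. Blurring merely multiplies the bias by $1-\tau$. The clusters must therefore adapt to the spread of the likelihood vectors.

## 5 Message Design: Clustering Likelihood Vectors

We prove Lemma 3. Put $\nu=S^{-1}\sum_sW(\cdot|s)$ and $W^\circ=(1-\rho)W+\rho\nu$. For $\nu(o)>0$, define the column vector $\psi(o)$ by $\psi_s(o)=W^\circ(o|s)/(S\nu(o))$. Its entries lie in $[\rho/S,1]$ and sum to one.

**Bins:** Group observations by $(\lfloor\log_2\psi_s\rfloor)_s$. There are $O(\log^S(1/\rho))$ bins.

**Layers:** Let $\mu_0$ be $\nu$ conditioned on a bin. For a subset $G$ of the bin, put $\Sigma_G=\rho^2I+\sum_{o\in G}\mu_0(o)\psi(o)\psi(o)^\top$. Starting from the whole bin, repeatedly delete an observation with $\psi^\top\Sigma_G^{-1}\psi>\beta:=2S\ln(2/\rho^2)$.

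Deleting $o$ multiplies $\det\Sigma_G$ by at most $e^{-\beta\mu_0(o)}$. The determinant stays in $[\rho^{2S},2^S]$, so at most half the mass is deleted. Call the survivors a layer. Repeat on the deleted set, for $\lceil\log_2(1/\rho)\rceil$ layers in all.

The leftovers from all bins have $\nu$-mass at most $\rho$ and share one label. Let $K$ fix the leftovers and resample every other observation from $\nu$ conditioned on its layer. It is idempotent. It is mild because each $\psi_s$ varies by at most a factor two in a bin.

**Labels:** Let $\mu$ be $\nu$ conditioned on a layer. Put $\Sigma=\rho^2I+\mathbb E_\mu\psi\psi^\top$ and $|x|_\Sigma^2=x^\top\Sigma^{-1}x$. Then $|\psi|_\Sigma\le\sqrt\beta$ on the layer. Partition it into cells of diameter at most $\vartheta=\tau/(2\sqrt\beta)$ in this norm. The vectors lie in a hyperplane, so $(C\beta/\tau)^{S-1}$ cells suffice. Let $g(o)$ be the cell of $o$. This gives the stated number of labels.

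**Decoder:** Within a layer, put $\hat\psi_m=\mathbb E_\mu[\psi\mid g=m]$ and $e(o)=\psi(o)-\hat\psi_{g(o)}$. Then
$$\hat\Sigma:=\rho^2I+\mathbb E\hat\psi\hat\psi^\top=\Sigma-\mathbb Eee^\top\succeq\Sigma/2 .$$
Decode $m$ as $o$ with probability
$$p(o|m)=(1-\tau)\mu(o|m)+\mu(o)\big[\tau+(1-\tau)\hat\psi_m^\top\hat\Sigma^{-1}e(o)\big].$$
This is a distribution, since $\mathbb E_\mu e=0$ and $|\hat\psi_m^\top\hat\Sigma^{-1}e|\le2\vartheta\sqrt\beta=\tau$. Moreover,
$$\sum_m\mu(m)\hat\psi_m\,p(o|m)=\mu(o)\big[(1-\tau)\psi(o)+\tau\mathbb E_\mu\psi-(1-\tau)\rho^2\hat\Sigma^{-1}e(o)\big].$$
The first two terms give exactly $W^\circ_\tau$. The last has Euclidean norm at most $\rho$, so it contributes at most $S\rho$ in total variation. The leftovers contribute $S\rho$, and encoding a sample of $W$ instead of $W^\circ$ contributes $\rho$. ∎

## 6 Lower-Bounding the Return Gap

**Theorem 7.** *For $S\ge5$ and all sufficiently large $H$, there is a two-agent Dec-POMDP with $S$ states in which every protocol with $M\le c(\log H)^{S-4}$ has return gap at least $1/2$. The protocol may use memory, shared randomness and knowledge of the task.*

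*Proof.* Put $d=S-4$, $B=100(d+1)$, $u^2=(d+2)/((d+1)H)$ and $\kappa=\lfloor\log_B(1/u)/d\rfloor=\Theta(\log H)$. Let
$$\mathcal K=\Big\{(k_0,\dots,k_d)\in\mathbb Z^{d+1}:\ \sum_ik_i=0,\ \ 1\le k_1,\dots,k_d\le\kappa\Big\}.$$
There are live states $*,0,\dots,d$ and absorbing states *win* and *lose*. The reward is one in *win* and zero elsewhere. Until absorption, the state is uniform over the live states, independently at each step.

Agent 1 has a single action. It observes $k\in\mathcal K$ with probability $\kappa^{-d}$ in state $*$, and with probability $\kappa^{-d}uB^{k_i}$ in state $i$. Otherwise it sees a blank.

Agent 2 observes nothing. It either waits or plays some $a\in\mathcal K$. Playing $a$ wins with probability $10(d+1)u^2$ in state $*$, and loses with probability $uB^{-a_i}$ in state $i$. These are valid probabilities for large $H$, since $uB^{d\kappa}\le1$.

Suppose that in a live step, observation $k$ leads to action $a$. The probability of observing $k$ and winning is $w=10/(H\kappa^d)$. The probability of observing $k$ and losing is
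$$\frac{w}{10(d+1)}\sum_iB^{k_i-a_i}.$$
This equals $w/10$ if $a=k$. Otherwise some $k_i-a_i\ge1$, and it is at least $10w$.

A centralized controller plays $a=k$ and waits on blanks. Its return is $10\gamma/(1+11\gamma)\ge0.8$.

For any protocol, condition on the past and all random seeds. Agent 2's action takes at most $M$ values, so at most $M$ observations are matched by $a=k$. Matched wins contribute at most $HMw=10M/\kappa^d$ to the return. Mismatched wins have total probability at most one tenth of the probability of losing. The return is thus at most $0.3$ whenever $M\le\kappa^d/50$. ∎

## 7 Conclusion

For fixed $S\ge5$, $n\ge2$ and $\varepsilon<1/2$, matching the centralized optimum within $\varepsilon$ takes $\Theta(\log\log H)$ bits per agent per step in the worst case. Memoryless, task-independent clustering attains this order. Our exponent $C(S)$ is not optimized, and its best value remains open. The results assume known observation channels and do not address the cost of computing or learning the action policy.

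## References

1. J. Chen, T. Lan, C. Joe-Wong. RGMComm: Return gap minimization via discrete communications in multi-agent reinforcement learning. AAAI 2024; arXiv:2308.03358.
2. A. Mostaani, T. X. Vu, S. Chatzinotas, B. Ottersten. Task-oriented data compression for multi-agent communications over bit-budgeted channels. arXiv:2005.14220.
3. A. D. Kara, E. Bayraktar, S. Yüksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.
4. J. Subramanian, A. Sinha, R. Seraj, A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. JMLR, 2022.
5. M. Chauhan, A. Bera. Emergence, not bandwidth: Physical coupling and the limits of learned multi-agent communication. arXiv:2609.34373.
6. A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923.
7. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math., 1993.
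8. J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS 2010.
9. J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC 2013.
10. I. Sonin. The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition–separation theorem). IMS Lecture Notes, 1996.
11. M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. FOCS 2010.
12. I. Simon. Factorization forests of finite height. Theoret. Comput. Sci., 1990.
13. D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.
14. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
15. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.

## Appendix A: Proof of the Misperception Lemma

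### A.1 Notations

We may enlarge $N$, so assume it is large in terms of $S$. Put
$$L=\lceil10\log_2N\rceil,\qquad \zeta=2^{-L},\qquad \delta=c_0L^{-4},$$
where $c_0$ is small in terms of $S$. Constants written $C$ or $c$ in this appendix do not depend on $c_0$. The symbol $\Lambda$ denotes a polylogarithmic bound $L^{O(1)}$ that may change between occurrences. The signs $\approx$ and $\lesssim$ hide additive errors of at most $N^{-2}$. All such errors come from $O(\zeta)$ terms multiplied by at most $\Lambda H^5$.

**Nodes.** A node is a positive-probability history of the optimal policy, either before the next observation or at termination. It has a belief $b_h$, a row vector, and a value vector $\alpha_h\in[0,1]^S$, a column vector. Nonterminal beliefs have all entries at least $1/N$.

For $y$ below $h$, let $\Gamma_{hy}(s,s')$ be the probability of reaching node $y$ in state $s'$ from node $h$ in state $s$. Put $q_{hy}=b_h\Gamma_{hy}\mathbf 1$ and $A_{hy}=\Gamma_{hy}/q_{hy}$, so that $b_hA_{hy}=b_y$. For nonterminal nodes, Bayes' rule gives
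$$\frac{(vA_{hy})(s')}{b_y(s')}=\mathbb E\Big[\frac{v(s_h)}{b_h(s_h)}\,\Big|\,y,\ s_y=s'\Big].\tag{1}$$
Thus $\|vA_{hy}\|_y\le\|v\|_h$, where $\|v\|_h=\max_s|v(s)|/b_h(s)$.

**Routines.** A routine $\sigma$ acts for a random time and then outputs a node $y$, after which the optimal policy continues as if at $y$. If the episode stops, the output is a terminal node with the payoff vector of the last action. Let $\Gamma_y^\sigma(s,s')$ be the probability of output $y$ and final state $s'$ from state $s$.

The model is time-homogeneous, so any routine can be started at any nonterminal node. We use optimality only through
$$\operatorname{loss}_h(\sigma):=b_h\alpha_h-\sum_yb_h\Gamma_y^\sigma\alpha_y\ \ge\ 0.\tag{2}$$

### A.2 Proof Outline

Section A.3 builds the blocks and divides them into rounds. Section A.4 reduces Lemma 1 to a recursion for the loss of small deviations over $k$ rounds. Section A.5 develops the replay tools. Section A.6 proves a local form of the recursion, and Section A.7 charges its error term to the parent block.

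### A.3 Blocks, Rounds and Slow Cuts

Partition the nonterminal beliefs into $\Lambda$ cells, in each of which every coordinate varies by at most a factor $1+\delta$. In a cell, fix a belief $\bar b$ and write $\|v\|=\max_s|v(s)|/\bar b(s)$. The space $\mathbb R^r$ has the maximum norm. Matrices have the induced norms for their action on row vectors.

A *level-$r$ block* has a set of *visits*, which are nodes with beliefs in one cell, and a set of *end nodes*, at which it stops. Each visit has an $r\times S$ *frame* $U_y$, with $U_xA_{xy}=U_y$ along paths. The block also has *cuts* $E_1,\dots,E_r$, which are sets of states. Let $\ell$ be the $S\times r$ matrix with columns $\mathbf 1_{E_i}/\bar b(E_i)$. The construction will ensure that all visits satisfy
$$\|U_y\|\le C,\qquad\|(U_y\ell)^{-1}\|\le C,\qquad U_y-U_{y'}=O(\delta).\tag{3}$$

**Level 1.** Each cell gives one block. Its visits are all nonterminal nodes in the cell, and its end nodes are the terminal nodes. Take $U_y=b_y$, and let $E_1$ contain all states.

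**Rounds.** On each path, the first round starts at the first visit. A round started at $h$ is completed at the first later visit $y$ such that
$$\operatorname{dist}_{\|\cdot\|_y}(vA_{hy},\operatorname{rowspan}U_y)\le\tfrac12\|v\|_h\quad\text{for all }v .$$
The next round starts there. An end node interrupts the current round.

Frames are transported exactly, so these contractions multiply. If $x$ and $y$ are round starts separated by at least $L$ rounds, then
$$A_{xy}=A_{xy}\ell(U_y\ell)^{-1}U_y+O(\zeta).\tag{4}$$

**Level $r+1$, for $r<S$.** Consider a round started at $h$ and a visit $y$ in it, including $h$ and excluding the completing visit. Some $v$ with $\|v\|_h=1$ violates the completion condition at $y$. For $y=h$ this holds because $r<S$. Put
$$u=v-vA_{hy}\ell(U_y\ell)^{-1}U_h .$$
Then $\|u\|\le C$ and $uA_{hy}\ell=0$. After a change of sign, some entry of $uA_{hy}/b_y$ exceeds $1/2$.

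Round $u/\bar b$ to the $\delta$-grid, and put $w_y=uA_{hy}/b_y$ for the rounded $u$. Label $y$ by $u$ and by the $\delta$-grid cell of $w_y$. There are $\Lambda$ labels. The visits of this round with a given label form a level-$(r+1)$ block, which ends when the round is completed or interrupted.

We have $\max w_y\ge1/2-O(\delta)$. Since the first column of $\ell$ is $\mathbf 1$, also $\min w_y\le O(\delta)$. Hence some $t\in[1/8,3/8]$ has distance at least $c$ from every entry of $w_y$, at all visits of the new block. Add the row $uA_{hy}$ to the frame, and add the cut $E_{r+1}=\{w_y>t\}$. The last row of the new matrix $U_y\ell$ has last entry at least $1/9$ and other entries $O(\delta)$. So (3) persists.

Every nonterminal node is a visit of exactly one block at each level.

**Sides.** For a level-$r$ block and $i\le r$, let $\mathcal B_i$ be its ancestor at level $i$. By induction, each of its visits and end nodes is a visit or an end node of $\mathcal B_i$. At visits and end nodes of $\mathcal B_i$, define the *side* $\chi^i$ as follows. It is one if the node is a visit of $\mathcal B_i$ and the state lies in $E_i$, and zero otherwise.

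**Lemma A1.** *From any visit of $\mathcal B_i$, the expected number of later changes of $\chi^i$ is at most $C\bar b(E_i)$.*

*Proof.* Use the $w$ and $t$ that define $E_i$, with $w=1$ and $t=1/2$ for $i=1$. Let $x_j=w(s)-t$ at the $j$-th visit, and $x_j=-1$ if there is no such visit. By (1), $\mathbb E(x_{j+1})_+=\mathbb E[x_j\mathbf 1\{x_{j+1}>0\}]$. Therefore
$$\mathbb E(x_j)_+-\mathbb E(x_{j+1})_+=\mathbb E\big[|x_j|\,\mathbf 1\{x_jx_{j+1}<0\}\big]\ge c\Pr(x_jx_{j+1}<0).$$
Sum over $j$, and use $\mathbb E(x_0)_+\le C\bar b(E_i)$. ∎

### A.4 Reduction to a Recursion

For a round start $h$, let $Y_k(h)$ be the frontier at which $k$ further rounds have been completed or the block has ended. Its nodes other than end nodes are called *inner*. Let $\beta_i(h,k)$ be the expected number of changes of $\chi^i$ between $h$ and this frontier.

A routine from $h$ with outputs in $Y_k(h)$ is *$a$-bounded* if:

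- **(M1)** $b_h\Gamma_y^\sigma\le a\,b_h\Gamma_{hy}$ for every $y$;
- **(M2)** for each $i\le r$, its initial and final sides $\chi^i$ differ with probability at most $a\beta_i(h,k)$.

It is *fine* if it is $2$-bounded and also satisfies:

- **(M3)** $\|U_h(\Gamma_y^\sigma-\Gamma_{hy})\|\le\delta q_{hy}$ for every inner $y$.

Let $G_k(h)$ be the supremum of the losses of fine routines.

Following the policy is $1$-bounded and has zero loss. Mixing with it shows, for $a\ge1$, that an $a$-bounded routine satisfying (M3) with $a\delta$ in place of $\delta$ has loss at most $aG_k(h)$. Since (M1) implies (M3) with $Ca$ in place of $\delta$,
$$\text{every $a$-bounded routine has loss at most }CaG_k(h)/\delta.\tag{5}$$

Let $\Phi_k^r=\sum_h\Pr(h)G_k(h)$, summed over the round starts of all level-$r$ blocks, and put $\Phi_1^0=1$. Note that $\Phi_k^r\le H$. We will prove
$$\Phi_k^r\le\tfrac12\Phi_{k+2L}^r+\Lambda(\Phi_1^{r-1}+1)\qquad(1\le k\le2L^2).\tag{6}$$

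Iterating (6) $L$ times gives $\Phi_1^r\le\Lambda(\Phi_1^{r-1}+1)$, and hence $\Phi_1^S\le\Lambda$. At level $S$ the frames have full rank, so every nonterminal node starts a round. One application of $K$, followed by the policy until $Y_1(h)$, has matrices at most $2\Gamma_{hy}$ entrywise. It is therefore $2$-bounded, and (5) proves Lemma 1.

It remains to prove (6).

### A.5 Replaying a Segment

Fix a level-$r$ block and put $k'=k+2L$. For a round start $h$, define
$$\lambda_h=\frac1H+\sum_{i\le r}\frac{\beta_i(h,k')+\Pr(\text{reach an end node of }Y_{k'}(h)\text{ with }\chi^i=1\mid h)}{\bar b(E_i)} .$$
The term $i=1$ bounds the probability of reaching an end node.

Each change of side, and each ending, is counted by at most $k'$ round starts. Ending with $\chi^i=1$ requires starting with $\chi^i=1$ or changing side. So by Lemma A1, from any round start,
$$\mathbb E\sum_{\text{this and later round starts }h}\lambda_h\le Ck'.\tag{7}$$

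For every round start $e$, fix a fine routine $\sigma_e$ over $k$ rounds with loss at least $G_k(e)/2$. Now fix $h$, and abbreviate $Y=Y_{k'}(h)$, $\lambda=\lambda_h$, $\Gamma_z=\Gamma_{hz}$, $q_z=q_{hz}$ and $A_z=A_{hz}$. The *mass* of a set of nodes in a frontier is the sum of its $q_z$.

Let $\Gamma'_z$ describe the routine that follows the policy for $L$ rounds to an inner node $e$, applies $\sigma_e$, and then follows the policy to $Y$. Put $A'_z=\Gamma'_z/q_z$.

**Programs.** A *run* executes the policy of $h$ until $Y_L(h)$ or $Y$, possibly applying $\sigma_e$ on the way. A *program* is an adaptive sequence of runs. It must stop and output any end node that it reaches. It has *load* $d$ if, started from $\bar b$, the expected number of runs begun in each state $s$ is at most $d\,\bar b(s)$.

By (M1), (M2) and positivity, such a program reaches each $y\in Y$ with total unnormalized state distribution at most $Cd\,b_h\Gamma_y$. The expected number of its runs whose initial and final sides $\chi^i$ differ is at most $Cd\,\beta_i(h,k')$.

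Suppose its outputs are confined to end nodes and a set of mass at most $\lambda'$, where $\lambda'\ge\lambda$. Let $B$ be its matrix of finishing without output. Then these two bounds give
$$B\ell=\ell+O(d\lambda').\tag{8}$$

**Resets.** For the rest of this subsection assume $L\lambda\le\delta$. Multiply all frames on the left by $(U_h\ell)^{-1}$, so that $U_h\ell=I$. This affects (3) and (M3) only by constant factors.

Let $X=\sum_{z\in Y\text{ inner}}\Gamma_z$. By (3), (4) and (8),
$$X=X\ell U_h+O(\delta)=\ell U_h+O(\delta).$$
Here $\ell U_h$ is a bounded projection of rank $r$. So the spectral projection of $X$ for the eigenvalues near one is $\ell U_h+O(\delta)$, and the complementary part of $X$ has norm $O(\delta)$. The row space of that projection has a basis $U=U_h+O(\delta)$ with $U\ell=I$.

A *reset* consists of $L$ unmodified runs to $Y$, ignoring inner outcomes. Since $\|X\|\le1+O(\delta)$, it has load $O(L)$. Its matrix $\Pi=X^L$ satisfies
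$$\Pi=\Pi\ell U+O(\zeta),\qquad\Pi\ell=\ell+O(L\lambda).\tag{9}$$

After a reset, a vector $v$ is thus determined by its $r$ *slow coordinates* $v\ell$. A matrix $B$ followed by a reset acts on these coordinates by $[B]=UB\Pi\ell$. All programs below have load at most $\Lambda H$. Replacing their resets by $\Pi\ell U$, one at a time, therefore causes only the errors allowed by $\approx$. Probabilities and losses always refer to the actual programs.

For inner $z\in Y$, (3), (9) and (M3) give
$$[A_z]=I+O(\delta),\qquad[A'_z-A_z]=O(\delta).$$
We also have
$$A_z\approx A_z\Pi\ell\,[A_z]^{-1}\,UA_z,\qquad A'_z-A_z\approx A_z\Pi\ell\,[A_z]^{-1}[A'_z-A_z][A_z]^{-1}\,UA_z.\tag{10}$$
To see this, note that $A_z$ and $A'_z$ share their first and last $L$ rounds. By (4), up to $O(\zeta)$ they equal $VJU_z$ and $VJ'U_z$, with a common bounded $V$ and bounded $r\times r$ matrices $J,J'$. For these matrices, $[A_z]=(UV)J(U_z\Pi\ell)$ is invertible. Hence so is each factor, and (10) follows by cancellation. The first identity also holds for inner $z\in Y_L(h)$.

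**Two facts about polynomials.** Markov's inequality says that a polynomial $f$ of degree $D$ on an interval of length $m$ satisfies $\max|f'|\le2D^2\max|f|/m$. If $D\le L+1$ and $m\ge CL^2$, then $|f|$ is at least half its maximum at $cm/L^2$ integers of the interval. This has two consequences:

- **(a)** $|f(j)-f(0)|\le CL^2(j/m)\max_{i=0,\dots,m}|f(i)|$ for $0\le j\le m$.
- **(b)** There are weights $|\theta_i|\le CL^2/m$ such that $f(1)=\sum_{i=1}^m\theta_if(i)$ for all such $f$. This is the dual form of $|f(1)|\le(CL^2/m)\sum_{i=1}^m|f(i)|$.

If $\|T-I\|\le c/m$, Taylor expansion shows that $T^x=e^{x\log T}$ is within $O(\zeta)$ of a polynomial of degree $L$ on $[0,m]$. The same holds for $T^{x-1}DT^{m-x}$ when $D$ is a bounded matrix.

**Lemma A2 (Drift).** *Call a program as in (8) a cycle if it finishes with a reset, and put $m=\lfloor c/(d\lambda')\rfloor$. At any visit, let $f(i)$ be the loss of resetting, executing $i$ cycles, and then executing a fixed routine. If $m\ge CL^2$ and $j\le m$, then*
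$$|f(j)-f(0)|\lesssim CL^2(j/m)\max_{i\le m}f(i).$$
*Up to $m$ cycles have total load $O(1/\lambda')$ and leave a state vector of norm $O(1)$.*

*Proof.* By (8), the slow matrix $T$ of a cycle satisfies $\|T-I\|\le c'/m$, where $c'$ is small when $c$ is. Its first $m$ powers are bounded, which gives the last claim. Also $f(i+1)-f(i)\approx pT^iv$ for fixed bounded vectors $p,v$. Thus $f$ agrees with a polynomial of degree $L+1$ up to an allowed error. Apply (a), using $f\ge0$. ∎

**Draws.** Put $n_0=\lceil L^2/\delta^2\rceil$ and $\lambda_1=CLn_0\lambda$, with $C$ large. Work either with the frontier $Y$, or with $Y_L(h)$ and $\Gamma'=\Gamma$. Let $Z$ be a set of inner nodes of mass $q\ge\lambda_1$, and put $\mu(z)=q_z/q$.

A *draw* repeats the following until the outcome of the run lies in $Z$: run $\Gamma$ or $\Gamma'$ according to a fair coin, then reset. Its outcome $\omega$ is written $z$ or $z'$, according to the last coin.

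Let $F$ be the slow matrix of one unsuccessful trial. By (8), $I-F=q(I+O(\delta))$. With $Q=q(I-F)^{-1}=I+O(\delta)$, the outcomes of a draw have slow matrices
$$N_z=\tfrac12\mu(z)Q[A_z],\qquad N_{z'}=\tfrac12\mu(z)Q[A'_z].$$
A draw has load $O(L/q)$, and $T:=\sum_\omega N_\omega=I+O(L\lambda/q)$.

Let vectors $\Delta_z\in[-1,1]^S$ be given. Start from $b_h\Gamma_{z_0}$ with $z_0\in Z$, reset, and make $j$ draws with outcomes $\boldsymbol\omega$. Consider the event that the next draw has the unprimed outcome $z$, and let $v$ be the unnormalized state distribution just before its last reset. Define
$$t(z_0,\boldsymbol\omega,z)=v\Delta_z,\qquad\Omega_j=\sum_{z_0,\boldsymbol\omega,z}|t(z_0,\boldsymbol\omega,z)| .$$
In slow coordinates, $t$ is $b_h\Gamma_{z_0}\Pi\ell\,N_{\omega_1}\cdots N_{\omega_j}\,g_z$, where $g_z=\tfrac12\mu(z)QUA_z\Delta_z$.

**Lemma A3 (Replay).** *Some $z\in Z$ satisfies both*
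$$q\,|b_hA_z\Delta_z|\lesssim C\max_{j<r}\Omega_j,\qquad q\,|b_h(A'_z-A_z)\Delta_z|\lesssim CL^2\delta\max_{j\le3rn_0}\Omega_j .$$

*Proof.* *Step 1: Decoupling.* Consider the vector
$$x(z)=\big(b_hA_z\Pi\ell,\ [A_z],\ [A'_z-A_z],\ UA_z\Delta_z\big),$$
which has dimension $d_0=2r+2r^2$. The set $\{\mathbb E_\mu\phi x:|\phi|\le1\}$ is the unit ball of a norm $\|\cdot\|_*$ on its span. The dual norm of a functional $f$ is $\mathbb E_\mu|f(x)|$.

By Auerbach's lemma, there is a basis of unit vectors whose coordinate functionals have norm one. Expanding in it gives $\mathbb E_\mu\|x\|_*\le d_0$. So for some $z^*\in Z$ we have $x(z^*)=\mathbb E_\mu\phi x$ with $|\phi|\le d_0$. Define
$$p=\sum_z\phi(z)b_h\Gamma_z\Pi\ell,\quad N_\phi=\sum_z\phi(z)N_z,\quad D=\sum_z\phi(z)(N_{z'}-N_z),\quad g=\sum_z\phi(z)g_z .$$
Then $N_\phi=\frac12Q[A_{z^*}]=\frac12I+O(\delta)$ and $D=O(\delta)$. By (10), the two quantities to be bounded at $z^*$ are, up to allowed errors,
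$$|pN_\phi^{-1}g|\qquad\text{and}\qquad|pN_\phi^{-1}DN_\phi^{-1}g| .$$
The factors $Q$ cancel in both.

By Cayley–Hamilton, $N_\phi^{-1}$ is a polynomial in $N_\phi$ of degree below $r$ with bounded coefficients. Expanding the first quantity gives a sum of terms $t$ with bounded weights. This proves the first bound.

*Step 2: Amplification.* Write $D=\sum_\omega\psi(\omega)N_\omega$, where $|\psi|\le d_0$. By (b) with $m=n_0$,
$$DT^{n_0-1}\approx\sum_{i=1}^{n_0}\theta_iT^{i-1}DT^{n_0-i}=\sum_{\boldsymbol\omega}\Psi(\boldsymbol\omega)N_{\omega_1}\cdots N_{\omega_{n_0}},\qquad\Psi=\sum_i\theta_i\psi(\omega_i).$$
The matrix $T^{n_0-1}$ is close to $I$, so its inverse is a polynomial in it of degree below $r$ with bounded coefficients. The second quantity is therefore a sum of $O(1)$ expressions, each a sum of terms $t$ with a fixed $j\le3rn_0$ and weights at most $C|\Psi|$. In each expression, $\Psi$ is evaluated on a fixed stretch of $n_0$ draws.

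For $|x|\le1$,
$$\Big\|\sum_\omega e^{x\psi(\omega)}N_\omega\Big\|=\|T+xD+O(x^2)\|\le1+1/n_0+C\delta|x|+Cx^2 .$$
Take $x=\pm\theta_i/\delta=O(\delta)$ and multiply over $i$. This bounds the exponential moments of $\pm\Psi/\delta$ by $e^{CL^2}$. So for a larger constant $C'$, the event $|\Psi|>C'L^2\delta$ has probability $O(\zeta)$. Since always $|\Psi|\le CL^2$, this event contributes an allowed error. All other weights are $O(L^2\delta)$. ∎

### A.6 The Local Inequality

A *plan* at $h$ is a collection of triples $(x,w,\rho)$. Here $x$ is a visit between $h$ and $Y$ inclusive, $w\ge0$ is a weight, and $\rho$ is a routine started at $x$ with outputs in $Y$. The loss of the plan is $\sum q_xw\operatorname{loss}_x(\rho)$.

For $y\in Y$, let $\eta(y)$ be the least number such that
$$\sum q_xw\,b_x\Gamma_y^\rho\le\eta(y)\,b_h\Gamma_y .$$
Let $\xi(y)$ be $\eta(y)$ plus the total weight placed on the path from $h$ to $y$. The plan is *cheap* if:

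- **(P1)** $\xi\le\Lambda$ and $\sum_yq_y\xi(y)\le\Lambda\lambda$;
- **(P2)** $\sum q_xw\Pr(\text{the initial and final sides $\chi^i$ of $\rho$ differ})\le\Lambda\beta_i(h,k')$ for each $i\le r$.

**Lemma A4.** *There is a cheap plan such that*
$$\sum_{e\in Y_L(h)\text{ inner}}q_e\operatorname{loss}_e(\sigma_e)\lesssim\tfrac14G_{k'}(h)+\operatorname{loss}(\text{plan}).$$

*Proof.* Put $\lambda_2=CL^4\lambda_1$, with $C$ large. For any set of nodes $e$ of mass at most $\Lambda\lambda$, the triples $(e,1,\sigma_e)$, continued to $Y$, form a cheap plan. This settles the case $\lambda_2>1$. Otherwise Section A.5 applies.

*Step 1: Splitting the loss.* To *restart* means to run the policy of $h$ to $Y$ and output the result. Let $\alpha^*$ be the value vector of resetting and then restarting. For inner $z\in Y$, put
$$\Delta_z=\alpha_z-\alpha^*,\qquad a(z)=b_h(A'_z-A_z)\Delta_z .$$
Divide the nodes with $|a(z)|>\zeta$ into at most $L$ classes, on each of which $|a|$ varies by at most a factor two. Call the nodes in classes of mass below $\lambda_1$ *light*. Their total mass is at most $L\lambda_1$.

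From an inner $e\in Y_L(h)$, consider two continuations to $Y$, one without $\sigma_e$ and one with it. Each outputs the node reached if it is light or an end node. Otherwise it resets and restarts. Let $\Delta_e$ be the value vector of the first continuation minus that of the second. Then
$$q_e\operatorname{loss}_e(\sigma_e)=q_eb_e\Delta_e-\sum_{z\text{ below }e,\text{ inner, not light}}q_za(z).\tag{11}$$

*Step 2: The terms $a(z)$.* Fix a class $Z$ of mass $q\ge\lambda_1$. At $z_0\in Z$, consider the program that resets, makes $j+1$ draws, and restarts. If the last draw hits an unprimed $z$, the program may instead *accept*, that is, output $z$ before the final reset.

Let $f^0_{z_0}(j)$ be its loss if it never accepts, and $f^1_{z_0}(j)$ its loss if it always accepts. Accepting on $(\boldsymbol\omega,z)$ decreases the loss by $t(z_0,\boldsymbol\omega,z)/q_{z_0}$. By (2), the positive terms $t$ sum to at most $q_{z_0}f^0_{z_0}(j)$. All the terms together sum to $q_{z_0}(f^0_{z_0}(j)-f^1_{z_0}(j))$. Hence
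$$\Omega_j\le\sum_{z_0\in Z}q_{z_0}\big(f^0_{z_0}(j)+f^1_{z_0}(j)\big).\tag{12}$$

We first bound the right side at $j=0$. Put $\pi=0$ for the program that never accepts, and $\pi=1/2$ for the other. Define a routine from $h$ by running the policy to $Y$ and then acting as follows:

- on $Z$, execute the program;
- on other inner nodes, output the node with probability $\pi$, and otherwise reset and restart.

Its load is $O(L+q\cdot L/q)=O(L)$, so it is $O(L)$-bounded.

Apply its matrices to $U_h$. For every inner $z$, direct output or acceptance contributes $q_z(\pi U_h+O(\delta))$. The restart contributes $q_z((1-\pi)U_h+O(\delta))$. Thus (M3) holds with $O(\delta)$, and the routine has loss at most $CL\,G_{k'}(h)$. By (2), its behavior outside $Z$ only adds loss. So the right side of (12) at $j=0$ is at most $CL\,G_{k'}(h)$.

Now apply Lemma A2 with a draw as the cycle. Here $m\ge cq/(L\lambda)\ge3rn_0$. Since $|a|$ is constant on $Z$ up to a factor two, Lemma A3 gives
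$$\sum_{z\in Z}q_z|a(z)|\lesssim CL^3\delta\,G_{k'}(h)+\frac{\Lambda\lambda}{q}\sum_{z_0\in Z}q_{z_0}\Big(\max_{i\le m}f^0_{z_0}(i)+\max_{i\le m}f^1_{z_0}(i)\Big).$$
Put the two maximizing programs at each $z_0$ into the plan, with weight $\Lambda\lambda/q$. Over all classes, the first terms sum to at most $CL^4\delta\,G_{k'}(h)$. This is at most $G_{k'}(h)/4$ by the choice of $c_0$.

*Step 3: The terms $b_e\Delta_e$.* Divide the nodes $e$ with $|b_e\Delta_e|>\zeta$ into at most $L$ dyadic classes in the same way. Classes of mass below $\lambda_2$ are handled directly by the triples $(e,1,\sigma_e)$, without using (11).

For a class $Z$ of mass $q\ge\lambda_2$, use draws on $Y_L(h)$ and the vectors $\Delta_e$. Fix $e_0\in Z$ and $j<r$. Define two cycles, each consisting of $j+1$ draws with the following change. If the last draw hits an unprimed $e$, its final reset is replaced by one of the two continuations of Step 1, stopped just before the restart. The first cycle omits $\sigma_e$ exactly when $t(e_0,\boldsymbol\omega,e)>0$. The second makes the opposite choice.

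Let $f^+_{e_0}(i)$ and $f^-_{e_0}(i)$ be the losses of resetting, executing $i$ cycles of the first or second kind, and restarting. Then
$$f^+_{e_0}(0)=f^-_{e_0}(0),\qquad\Omega_j=\sum_{e_0\in Z}q_{e_0}\big(f^-_{e_0}(1)-f^+_{e_0}(1)\big).$$
Each cycle has load $O(L/q)$. Lemma A2 applies with $\lambda'=L\lambda_1$, and $q\ge\lambda_2$ ensures $m\ge CL^2$. Choose the $j$ that maximizes $\Omega_j$. The first bound of Lemma A3 gives
$$\sum_{e\in Z}q_e|b_e\Delta_e|\lesssim\frac{\Lambda\lambda}{q}\sum_{e_0\in Z}q_{e_0}\Big(\max_{i\le m}f^+_{e_0}(i)+\max_{i\le m}f^-_{e_0}(i)\Big).$$
Again put the maximizing programs into the plan, with weight $\Lambda\lambda/q$. Together with (11), this proves the inequality.

*Step 4: The plan is cheap.* There are $O(L)$ classes. For each class of Steps 2 and 3 that contributes programs, the weights are $\Lambda\lambda/q\le\Lambda$, and $\sum q_xw\le\Lambda\lambda$. Each program has load $O(1/\lambda)$, so the total weighted load is at most $\Lambda$. This gives (P2).

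It also gives $\eta\le\Lambda$ on end nodes and light nodes, whose mass is at most $\Lambda\lambda$. These programs output other nodes in only two ways. The final restart contributes at most $\Lambda\lambda$ to $\eta$. Acceptance contributes at most $\Lambda\lambda/q$, on a set of mass $q$. This gives (P1). ∎

### A.7 Charging the Parent Block

Every round start, except the first $L$ on a path, is an inner node of $Y_L(h)$ for exactly one $h$. For each of the first $L$ round starts $e$, add the triple $(e,1,\sigma_e)$, continued to $Y_{k'}(e)$, to the plan at $e$. Summing Lemma A4 gives
$$\Phi_k^r\le\tfrac12\Phi_{k'}^r+2\sum_h\Pr(h)\operatorname{loss}(\text{plan at }h)+O(1).\tag{13}$$

**Truncation.** Fix a block. Let $h_1,h_2,\dots$ be its round starts along the path, and let $\xi_j$ be the value of $\xi$ for the plan at $h_j$. Then $\xi_j\le\Lambda$, and $\xi_j$ is determined $k'$ rounds after $h_j$. By (P1) and (7), $\mathbb E[\sum_{i\ge j}\xi_i\mid h_j]\le\Lambda$.

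From any round start, the remaining sum exceeds $2\Lambda$ with probability at most $1/2$. By the round start at which this becomes known, the preceding terms total at most $(k'+2)\Lambda$. Repeating the argument $L$ times shows that the whole sum exceeds $\Lambda'=L(k'+2)\Lambda$ with probability at most $\zeta$.

Discard the plan at $h_j$ if $\sum_{i\le j-k'}\xi_i>\Lambda'$, which is known at $h_j$. Over all blocks, this changes (13) by at most $\Lambda\zeta H^2\le1$. On every path, the retained plans satisfy $\sum_j\xi_j\le w_0:=\Lambda'+k'\Lambda$.

**One combined deviation.** Suppose $r\ge2$, and let $h_0$ start the parent round that contains the block. Define a routine from $h_0$ as follows.

1. Draw $u$ uniformly from $[0,w_0]$.
2. Follow the policy, adding up the weights of the retained triples at the nodes encountered.
3. When the sum first exceeds $u$, execute the routine of that triple.
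4. From its output, follow the policy to $Y_1(h_0)$.

If the sum never exceeds $u$, the routine simply follows the policy to $Y_1(h_0)$.

Conditional on the undisturbed path reaching its node, a triple of weight $w$ is selected with probability $w/w_0$. So the routine has loss
$$\frac1{w_0}\sum_{h\text{ retained}}q_{h_0h}\operatorname{loss}(\text{plan at }h).$$

We check that it is $\Lambda$-bounded. The numbers $\eta/w_0$ sum to at most one along every path, so (M1) holds with $a=2$. For (M2), count the changes of $\chi^i$, for $i<r$, in three parts:

- Before the deviation, their expected number is at most $\beta_i(h_0,1)$.
- After the deviation, the same bound holds, again because $\sum\eta/w_0\le1$.
- During the deviation, (P2) gives at most $\Lambda\sum_hq_{h_0h}\beta_i(h,k')\le\Lambda k'\beta_i(h_0,1)$.

By (5), the retained plans of this block contribute at most $\Lambda\Pr(h_0)G_1(h_0)$ to (13). Each parent round contains at most $\Lambda$ blocks, so the total is at most $\Lambda\Phi_1^{r-1}$.

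For $r=1$, construct the same routine from the root. Its loss is at most one, and there are $\Lambda$ blocks. This proves (6), and with it Lemma 1. ∎
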